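\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Identification of Discrete Choice Models:\\ An Approach without Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study identification of discrete choice demand from individual level data when unobserved product quality varies with consumer demographics. Such variation violates the index restriction behind existing results for micro data. We show that it is a source of identification in its own right. Suppose that, given prices, the quality profile has a density with respect to some unknown, nondegenerate random series with independent coefficients. Then the joint distribution of utilities in every market and demographic group is nonparametrically identified up to scale. The result uses no instruments, no exclusion restriction and no model of supply. One continuous demographic suffices for any number of products. Price effects are also identified without external instruments when quality consists of common factors and locally dependent shocks and a relevance condition holds. In a leading case we derive that condition from profit maximization.
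\end{abstract}

\section{Introduction}
Most policy questions about differentiated products turn on where consumers go when a product becomes more expensive or disappears. Observational data answer such questions only indirectly, because firms set prices knowing demand shocks that the researcher does not see. The usual remedy is instrumental variables, and much is asked of them. With $J$ products and market level data, nonparametric identification generally calls for instruments for $J$ prices and $J$ shares \citep{BH14}. Individual level data remove the need for the second set, provided that the demand shock is the same for all consumers in a market \citep{BH24}.

\citet{DD20} argue that this proviso is doubtful. Advertising and product positioning are aimed at particular cohorts, so unobserved quality should be a function $\xi(z)$ of demographics, drawn anew in each market. Their estimator, NAME, first predicts choice probabilities as functions of $z$ and then inverts them. It takes two things as given: a parametric distribution of tastes, which defines the inversion, and a set of instruments. Both seem unavoidable. With an unknown function in each market, any distribution of tastes fits the data exactly.

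We show that neither is needed for identification under a regularity condition on the law of $\xi(\cdot)$. The condition is an infinite-dimensional analogue of having a density. It holds for the Gaussian processes behind the usual kernel regressions and for many non-Gaussian series, and the researcher does not need to know the process. Theorem~\ref{thm:main}, our main result, states that the first-step choice probabilities then identify the whole distribution of tastes up to location and scale. Tastes may depend on demographics and prices in any continuous way. In particular, second-choice diversion ratios are identified in every market, however strongly prices respond to quality.

The proof rests on a rigidity property. Two taste distributions that fit the same data define a pointwise change of variables between two quality processes. Unless this map is affine, it can be composed with its inverse and with translations to build maps that stretch a set of positive probability by arbitrarily large factors while keeping its image typical. A covering argument shows that there is no room for such maps.

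What remains is the mean disutility of price. We identify it in three ways: from a support condition on the random price coefficient, from price instruments alone, or from the recovered quality shocks of other demographic groups (Theorem~\ref{thm:price}). The last route is available only because quality varies with $z$. Theorem~\ref{thm:rel} gives conditions under which profit maximization makes these shocks relevant, for any ownership structure.

\section{Related Literature}
The closest study is \citet{BH24}. They require at least $J$ consumer characteristics that enter demand only through an index $g(z)+\xi$, with $\xi$ constant within a market. Within-market variation then reveals inverse demand up to a price-dependent location, and price instruments determine the location. \citet{Chen25} shows that the index restriction amounts to exact parallel trends across demographics, and \citet{Gri26} studies estimation under it. Theorem~\ref{thm:main} reaches the conclusion of their first step with one characteristic, no index restriction and an infinite-dimensional shock. The two models are not nested. For market level data, \citet{BCHL25} dispense with exogenous characteristics but keep price instruments, and \citet{MM25} replace price instruments with a supply model and a covariance restriction.

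Using idiosyncratic shocks as instruments for a common price is the idea of \citet{GK24}. See \citet{Qian23} for heterogeneous elasticities. These papers work with linear models. Theorem~\ref{thm:price} applies their idea after Theorem~\ref{thm:main} has removed the unknown nonlinearity.

A number of studies in statistics and machine learning recover an unknown nonlinearity from latent structure. \citet{SC08} use the local covariance of a diffusion, which is the mechanism of our Brownian special case. \citet{TJ99} and \citet{LF22} treat post-nonlinear mixtures of finitely many sources, and Theorem~\ref{thm:finite} uses a functional equation of the kind found in the latter. That measures on function spaces are easily made mutually singular is familiar from the Feldman--H\'ajek theorem. We know of no earlier result that covers unknown series of arbitrary smoothness under an arbitrary change of density. Our proof uses an inequality of \citet{RV15}.

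\section{Model}
Markets are independent draws from one population, and we drop the market index. A market has $J$ products, an outside good, and prices $P\in[0,\infty)^J$ with support $\cP$. Consumers have demographics $Z_i\in\cZ=[0,1]^q$, where $q=1$ is allowed. Other product characteristics and any further demographics are held fixed and suppressed. Utilities are
\[
u_{ij}=\xi_j(Z_i)+\varepsilon_{ij},\quad j=1,\dots,J,\qquad u_{i0}=0 .
\]
The quality profile $\xi$ is a random element of $\cC$, the space of continuous functions from $\cZ$ to $\R^J$ with the supremum norm. Given $\xi$, $Z_i=z$ and $P=p$, the vector $\varepsilon_i$ has an unknown distribution $G(\cdot\mid z,p)$. It contains the effect of price, all random coefficients and the idiosyncratic error. Vectors in $\R^J$ are given a zeroth coordinate equal to $0$. The choice probabilities are $s(z)=\sigma(z,P,\xi(z))$, where
\[
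\sigma_j(z,p,y)=\int\mathbb{I}\big[y_j+\varepsilon_j>y_k+\varepsilon_k\ \text{for all }k\ne j\big]\,dG(\varepsilon\mid z,p).
\]
With many consumers per market the first step of NAME recovers the function $s$. We therefore treat the law of $(P,s)$ as known. A \emph{structure} consists of $G$ and a law for $(P,\xi)$. Two structures are \emph{equivalent} if they give the same law of $(P,s)$.

\begin{assumption}\label{as:taste}
$G(\cdot\mid z,p)$ has a density and a finite mean $v(z,p)$. The map $\sigma(z,p,\cdot)$ is a real-analytic diffeomorphism from $\R^J$ onto the open simplex. The functions $v$, $\sigma$ and $D_y\sigma$ are jointly continuous.
\end{assumption}

\noindent Random coefficients logit is an analytic diffeomorphism for every mixing distribution, so the class is nonparametric.

\begin{assumption}\label{as:quality}
For almost every $p$, the law $\nu_p$ of $\xi$ given $P=p$ is absolutely continuous with respect to the law $\nu$ of a series
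\[
X(z)=\mu(z)+\sum_{k\ge1}g_k\,e_k(z)
\]
that converges uniformly almost surely. Here $\mu\in\cC$, the $e_k$ are continuous real functions, and for some $C,\kappa>0$:
\begin{enumerate}[label=(\roman*)]
\item The $g_k\in\R^J$ are independent and centered, with everywhere positive densities. Moreover $Eg_{kj}^4\le C$, and the density of $g_{kj}$ given the other coordinates of $g_k$ is at most $C$.
\item $\sum_{k>n}\int e_k^2\le Cn^{-2\kappa}$ for all $n\ge1$.
\item On every nonempty open subset of $\cZ$, the $e_k$ span an infinite-dimensional space.
\end{enumerate}
\end{assumption}

\noindent We call $\nu$ a \emph{reference law}. None of its ingredients is known, and different structures may have different reference laws. One can think of $e_k$ as the audience of a campaign and of $g_k$ as its effect on the $J$ products. The $e_k$ need not be orthogonal.

Because only absolute continuity is required, any finite number of the coefficients may have an arbitrary joint density given prices. The conditional requirement follows from the unconditional one whenever $P$ is discrete or has a density given $\xi$, as it does when cost shocks move prices continuously.

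A leading example is the usual market-wide shock, with any density, plus an independent Gaussian process with covariance $k(z,z')\Omega$. Here $\Omega$ is nonsingular and $k$ is any H\"older continuous, strictly positive definite kernel, such as a Mat\'ern or squared exponential kernel. The series is the Karhunen--Lo\`eve expansion with a constant term added, and (ii) follows by comparison with piecewise constant approximation.

The assumption does have content. It says that the fine detail of quality is added to the broad pattern and does not scale with it, and that every product has such detail of comparable size.

\section{Identification}
\subsection{Standard Approaches}
The difficulty is easy to state. Take any $\tilde\sigma$ that satisfies Assumption~\ref{as:taste} and set
\begin{equation}\label{eq:T}
\tilde\xi(z)=T(z,P,\xi(z)),\qquad T(z,p,y)=\tilde\sigma^{-1}\big(z,p,\sigma(z,p,y)\big).
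\end{equation}
This gives an equivalent structure, and every equivalent structure arises in this way. We always regard $\xi$ and $\tilde\xi$ as linked by \eqref{eq:T}, so that they are two explanations of the same market.

The literature chooses among these explanations in two ways. \citet{BLP95} and NAME restrict $\sigma$ to a parametric family and require $\xi$ to be orthogonal to instruments. \citet{BH24} require that $\sigma$ not depend on $z$ and that $\xi(z)-\xi(z')$ be nonrandom.

\subsection{Proposed Approach}
We ask only which explanations satisfy Assumption~\ref{as:quality}. Informally, the next result says that inverting the shares with a wrong distribution of tastes produces a quality process that has no density with respect to any reference law.

\begin{theorem}\label{thm:main}
Let two equivalent structures satisfy Assumptions~\ref{as:taste} and~\ref{as:quality}. Then there are continuous functions $a(z)>0$ and $b(z,p)\in\R^J$ such that, for all $z\in\cZ$, $p\in\cP$ and $y\in\R^J$,
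\begin{equation}\label{eq:main}
T(z,p,y)=a(z)\,y+b(z,p).
\end{equation}
Consequently, if $\varepsilon\sim G(\cdot\mid z,p)$, then $a(z)\varepsilon-b(z,p)\sim\tilde G(\cdot\mid z,p)$.
\end{theorem}

\noindent Appendix~\ref{app:main} contains the proof. The factor $a(z)$ is the unit in which type $z$ measures utility and has no effect on choices.

\begin{corollary}\label{cor:div}
In almost every market and for every $z$, the joint distribution of $(u_{i1},\dots,u_{iJ})$ is identified up to the factor $a(z)$. Hence the distribution of preference rankings is identified. So are the shares that would follow the removal of any set of products at the observed prices, and all second-choice diversion ratios.
\end{corollary}
\begin{proof}
The term $b$ cancels from $(a\xi+b)+(a\varepsilon-b)$, and rankings do not depend on $a$.
\end{proof}

We say that \emph{demand is identified} in a class of structures if equivalent members of the class give the same counterfactual shares $\sigma(z,p',\xi(z))$ for all $z$ and all $p'\in\cP$. By Theorem~\ref{thm:main}, it suffices that
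\begin{equation}\label{eq:b}
b(z,p)=a(z)v(z,p)-\tilde v(z,p)
\end{equation}
does not vary with $p\in\cP$.

\begin{remark}
The term $b$ cannot be removed without a further assumption. Adding $e_1(z)f(P)$ to $\xi(z)$ and subtracting it from $\varepsilon$, for a continuous $f$, preserves both assumptions. Variation of quality with $z$ is also essential. If neither $\xi$ nor $\sigma$ depends on $z$, then \eqref{eq:T} turns any $\tilde\sigma$ that is free of $z$ into a structure of the same kind.
\end{remark}

\subsubsection{Special case 1: Brownian quality}\label{sec:bm}
Let $q=1$ and $X(z)=g_1+\Omega^{1/2}B(z)$, with $B$ a standard Brownian motion. Let $\sigma$ be twice continuously differentiable in $(z,y)$. By It\^o's formula, the quadratic variation of $s$ on $[0,z]$ is
\begin{equation}\label{eq:qv}
\Gamma(z)=\int_0^zD(t)\,\Omega\,D(t)^T\,dt,\qquad D(t)=D_y\sigma(t,P,\xi(t)).
\end{equation}
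This identity holds almost surely, so it survives conditioning on an endogenous price. The substitution matrix $D$ is the Hessian of expected maximum utility, so it is symmetric and positive definite. If $\Omega$ is proportional to the identity, $D(z)$ is therefore proportional to $\Gamma'(z)^{1/2}$. Close substitutes are products whose shares move in opposite directions between neighboring demographic groups. Theorem~\ref{thm:main} shows that the conclusion does not depend on having such a formula. It holds even for analytic profiles, whose quadratic variation is zero.

\subsubsection{Special case 2: A random price coefficient}
Let $\varepsilon_i=\varepsilon_i^0-\alpha_ip$, where $\alpha_i$ and $\varepsilon^0_i$ are independent given $z$ and have unknown distributions that do not depend on $p$.

\begin{corollary}
In addition to Assumptions~\ref{as:taste} and~\ref{as:quality}, suppose that $P$ is not constant. Suppose also that, for each $z$, the support of $\alpha_i$ has infimum zero and the characteristic functions of $\alpha_i$ and of each $\varepsilon^0_{ij}$ have no zeros. Then demand is identified.
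\end{corollary}
\begin{proof}
Fix $z$ and rescale so that $a(z)=1$. Choose $p,p'\in\cP$ and $j$ with $p_j<p'_j$. Let $\psi$ be the ratio of the characteristic functions of $\alpha-E\alpha$ and $\tilde\alpha-E\tilde\alpha$. The centered laws of $\varepsilon_j$ and $\tilde\varepsilon_j$ agree at both prices, so $\psi(tp_j)=\psi(tp'_j)$ for all $t$. Thus $\psi(t)=\psi((p_j/p'_j)^nt)\to1$. The centered laws of $\alpha$ and $\tilde\alpha$ therefore coincide. Comparing the lower ends of their supports gives $E\alpha=E\tilde\alpha$, so \eqref{eq:b} is constant in $p$.
\end{proof}

\noindent The corollary covers the common lognormal specification. It relies on a boundary condition, however, and the next section does without one.

\section{Price effects}
\subsection{External instruments}
If price instruments exist, no others are needed. This carries the main conclusion of \citet{BH24} over to the model of \citet{DD20}.

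\begin{corollary}
In addition to Assumptions~\ref{as:taste} and~\ref{as:quality}, suppose that $W$ is observed with $(P,s)$, that $E[\xi(z)\mid W]=E\xi(z)$ for all $z$, and that $E[\varphi(P)\mid W]=0$ implies $\varphi(P)=0$ for integrable $\varphi(P)$. Then demand is identified.
\end{corollary}
\begin{proof}
The variable $b(z,P)=\tilde\xi(z)-a(z)\xi(z)$ has a constant mean given $W$, so it is constant. By continuity $b(z,\cdot)$ is constant on $\cP$.
\end{proof}

\subsection{Shocks to other consumers}
A campaign that succeeds with young consumers changes the price that old consumers pay. Theorem~\ref{thm:main} lets us use this variation even though campaigns are unobserved. Fix a linear space $\Phi$ of continuous maps from $[0,\infty)^J$ to $\R^J$.

\begin{assumption}\label{as:local}\hfill
\begin{enumerate}[label=(\roman*)]
\item $\xi(z)=\Lambda(z)\eta+\zeta(z)$, where $\eta$ is a finite-dimensional random vector and $\Lambda$ is a continuous matrix function. For some $\rho<1/2$ and every $z$, $\xi(z)$ is integrable and mean independent of $\{\zeta(z'):|z'-z|>\rho\}$.
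\item The functions $v_j(\cdot,p)$, for $j\le J$ and $p\in\cP$, span a finite-dimensional space, and $v(z,\cdot)\in\Phi$ for every $z$.
\end{enumerate}
\end{assumption}

\noindent The number of factors, their loadings and the finite-dimensional space in (ii) are unknown. Part (ii) allows $v(z,p)=\beta(z)-\alpha(z)p$ with arbitrary continuous $\alpha$ and $\beta$. Costs may be correlated with both $\eta$ and $\zeta$.

Let $U\subset\cZ$ be open and nonempty. Let $\cN$ be a finite-dimensional space of continuous functions that contains the entries of $\Lambda$. A \emph{contrast} is a finite sum $\sum_ic_i\xi(z_i)$ with $z_i\in U$ and $\sum_ic_in(z_i)=0$ for all $n\in\cN$. Let $\cF(U,\cN)$ be the $\sigma$-field generated by the contrasts.

\begin{definition}
Contrasts are \emph{relevant} if, for all such $U$ and $\cN$ and all $\varphi\in\Phi$ with $\varphi(P)$ integrable, $E[\varphi(P)\mid\cF(U,\cN)]$ is constant only when $\varphi(P)$ is constant.
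\end{definition}

\begin{theorem}\label{thm:price}
If contrasts are relevant in the true structure, then demand is identified under Assumptions~\ref{as:taste}--\ref{as:local}.
\end{theorem}
\begin{proof}
Take an equivalent structure. Let $\cN$ be spanned by the entries of $\Lambda$, $\tilde\Lambda/a$, $v(\cdot,p)$ and $\tilde v(\cdot,p)/a$ for $p\in\cP$. By \eqref{eq:main} and \eqref{eq:b}, the coordinates of $\tilde\xi/a-\xi$ lie in $\cN$. So $\xi$ and $\tilde\xi/a$ have the same contrasts.

Fix $z$ and choose an open $U$ at distance greater than $\max(\rho,\tilde\rho)$ from $z$. Contrasts remove the common factors of both structures. They are therefore functions of $\zeta$ on $U$ in the first structure and of $\tilde\zeta$ on $U$ in the second. Hence both $\xi(z)$ and $\tilde\xi(z)$ are mean independent of $\cF(U,\cN)$, and so is $b(z,P)=\tilde\xi(z)-a(z)\xi(z)$. By \eqref{eq:b}, $b(z,\cdot)$ agrees on $\cP$ with a member of $\Phi$. Relevance and continuity make it constant on $\cP$.
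\end{proof}

\subsection{Relevance}
When $\Phi$ contains all continuous maps, relevance is a completeness assumption. For a large class of price effects it can be proved. Let $\Phi_0$ consist of the maps $p\mapsto\beta+(f(p_1),\dots,f(p_J))$, where $\beta\in\R^J$ and $f(t)$ is any finite linear combination of $\log(1+t)$ and positive powers of $t$.

\begin{theorem}\label{thm:rel}
Let Assumptions~\ref{as:taste}--\ref{as:local} hold with $\Phi=\Phi_0$. Suppose that:
\begin{enumerate}[label=(\roman*)]
\item $\zeta$ is Gaussian and independent of $\eta$;
\item $\sigma_j$ is nondecreasing in $p_k$ for $k\ne j$, and the density of demographics in each market is at least some $c_0>0$;
\item each product is sold by a firm at a price that covers its nonnegative, constant marginal cost, and no firm chooses prices that are strictly dominated given $\xi$ and its costs.
\end{enumerate}
Then contrasts are relevant, and demand is identified without external instruments.
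\end{theorem}

\noindent Appendix~\ref{app:rel} contains the proof. Condition (iii) allows pure or mixed Bertrand--Nash play, private costs and joint profit maximization. The researcher does not need to know conduct or ownership. The distribution of demographics may be the same in all markets.

\section{Generalizations and extensions}
\subsection{Market-specific dispersion}
Some markets may be more segmented than others, and prices may respond to this. Replace the series in Assumption~\ref{as:quality} by $\mu+\omega\sum_kg_ke_k$, where $\omega$ is lognormal and independent of the $g_k$. This is again only a reference law, so the actual dispersion may have any density given prices.

\begin{theorem}\label{thm:vol}
If two equivalent structures satisfy Assumption~\ref{as:taste} and this version of Assumption~\ref{as:quality}, then \eqref{eq:main} holds with a factor $a(z,p)>0$ in place of $a(z)$.
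\end{theorem}

\noindent Appendix~\ref{app:vol} contains the proof. Rankings and diversion ratios remain identified, as in Corollary~\ref{cor:div}.

\subsection{Finitely many groups}
Demographics are often recorded in a few cells. Let $\cZ$ be any set, and replace Assumption~\ref{as:quality} by $\xi(z)=\mu(z)+\sum_{k\le n}g_ke_k(z)$, where $n$ is unknown and $(g_1,\dots,g_n)$ has a density given $P$. Write $e(z)=(e_1(z),\dots,e_n(z))$.

\begin{theorem}\label{thm:finite}
Let two equivalent structures have this form and satisfy Assumption~\ref{as:taste} at each $z$. Suppose that $e(z_0)=\sum_{i=1}^rc_ie(z_i)$, where $r\ge2$, all $c_i\neq0$, and $e(z_1),\dots,e(z_r)$ are linearly independent. Then \eqref{eq:main} holds at $z_0$ with a factor $a(z_0,p)>0$.
\end{theorem}
\begin{proof}
Condition on $P=p$. In either structure, a finite collection of qualities has a joint density if its loadings are linearly independent, and lies in a proper affine subspace otherwise. Diffeomorphisms preserve null sets. Hence $\tilde e(z_1),\dots,\tilde e(z_r)$ are independent and $\tilde e(z_0)=\sum_i\tilde c_i\tilde e(z_i)$ for some $\tilde c_i$. For constants $m$ and $\tilde m$,
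\[
T\Big(z_0,p,m+\sum_ic_iy_i\Big)=\tilde m+\sum_i\tilde c_i\,T(z_i,p,y_i)
\]
on a set of positive measure, and so everywhere by analyticity. Differentiating in $y_1$ and then in $y_2$ shows that $T(z_0,p,\cdot)$ is affine. Step 3 in Appendix~\ref{app:main} and continuity in $p$ complete the proof.
\end{proof}

\noindent For example, three age groups suffice when quality is linear in age with a random intercept and a random slope.

\subsection{Sampled consumers}
In the setting of Section~\ref{sec:bm}, the matrix function \eqref{eq:qv} can be estimated from the choices in one market. Divide $[0,1]$ into $n$ equal cells. Draw two independent uniform samples of $n$ consumers from each cell, for a total of $N=2n^2$. Let $\hat s_i$ and $\hat s_i'$ be the two vectors of choice frequencies in cell $i$, and set
\[
\hat\Gamma(z)=\frac32\sum_{2\le i\le nz}(\hat s_i-\hat s_{i-1})(\hat s'_i-\hat s'_{i-1})^T .
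\]
This is the pre-averaging method of \citet{JLMPV09} applied to choices.

\begin{theorem}\label{thm:rate}
For each $z$, $\hat\Gamma(z)-\Gamma(z)=O_p(N^{-1/4})$.
\end{theorem}

\noindent Appendix~\ref{app:rate} contains the proof.

\section{Conclusion}
Letting unobserved quality depend on demographics appears to give up the identifying power of individual level data. We have shown that the resulting variation can identify substitution patterns without instruments, and price effects as well under further conditions.

Several questions remain. First, our general results concern identification. We give a rate only in the Brownian case, and the sample sizes needed for smooth quality profiles are unknown. Second, Assumption~\ref{as:quality} restricts only the tail of the series, so uniformly valid inference will require a quantitative version of it. Finally, we derive relevance from firm behavior only for Gaussian local shocks and the class $\Phi_0$. Whether equilibrium pricing implies full completeness is open.

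\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We write $\nu|_A$ for the restriction of a measure and $F_\#\nu$ for its image under $F$. We use Theorem 1.1 of \citet{RV15}, which states the following. There is an absolute constant $C_0$ such that, if $Y\in\R^n$ has independent coordinates with densities at most $C$ and $V$ is a $d\times n$ matrix with orthonormal rows, then $VY$ has density at most $(C_0C)^d$.

\begin{lemma}\label{lem:overlap}
Let $\nu$ be a reference law and let $\nu(A),\nu(A')>0$. There is $h\in\cC$ such that translation by $\pm h$ preserves $\nu$-null sets and $\nu(A\cap(A'-h))>0$.
\end{lemma}
\begin{proof}
Let $H$ be the countable group of finite sums $\sum_kr_ke_k$ with $r_k\in\mathbb{Q}^J$. Its translations preserve null sets, because the $g_k$ have positive densities. Put $A^*=\bigcup_{h\in H}(A'-h)$. For fixed $(g_k)_{k>n}$, the set of $(g_1,\dots,g_n)$ with $X\in A^*$ is invariant under rational shifts. It is therefore Lebesgue null or conull. So for every $n$ the event $\{X\in A^*\}$ agrees almost surely with an event determined by $(g_k)_{k>n}$. Kolmogorov's zero--one law gives $\nu(A^*)=1$, and some $h\in H$ has the required property.
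\end{proof}

Fix $z_0\in\cZ$ such that $e_k(z_0)\neq0$ for some $k$. Such points are dense by Assumption~\ref{as:quality}(iii).

\begin{definition}
A $J\times J$ matrix $B$ is \emph{attainable} from a reference law $\nu_1$ to a reference law $\nu_2$ if for every $\delta>0$ there are a Borel set $A\subset\cC$, a homeomorphism $F$ of $\cC$ and an open neighborhood $U$ of $z_0$ in $\cZ$ such that
\begin{enumerate}[label=(\alph*)]
\item $\nu_1(A)>0$ and $F_\#(\nu_1|_A)\ll\nu_2$;
\item for all $x,x'\in A$ and $z\in U$,
\[
\big|F(x)(z)-F(x')(z)-B\big(x(z)-x'(z)\big)\big|\le\delta\,|x(z)-x'(z)| .
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:comp}
If $B$ is attainable from $\nu_1$ to $\nu_2$ and $B'$ from $\nu_2$ to $\nu_3$, then $B'B$ is attainable from $\nu_1$ to $\nu_3$.
\end{lemma}
\begin{proof}
Take $(A,F,U)$ and $(A',F',U')$ for the same $\delta$. Let $S$ be the set where the density of $F_\#(\nu_1|_A)$ with respect to $\nu_2$ is positive. Lemma~\ref{lem:overlap} gives $h$ with $\nu_2(S\cap(A'-h))>0$. Then $A''=A\cap F^{-1}(A'-h)$ has positive $\nu_1$-measure. Put $F''(x)=F'(F(x)+h)$.

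The preimage of a $\nu_3$-null set in $A'$ is $\nu_2$-null. So is its translate, whose preimage in $A$ is then $\nu_1$-null. This gives (a). Condition (b) holds for $B'B$ on $U\cap U'$, with error $\delta(\|B\|+\|B'\|+\delta)$.
\end{proof}

The next lemma is the central estimate. Its constant does not depend on how small $A$ or $U$ is.

\begin{lemma}\label{lem:bound}
There is $c_*$, depending only on $C$ and $\kappa$, with the following property. If (a) and (b) hold with $\nu_1=\nu_2=\nu$, then $\max_{l,j}|B_{lj}|\le c_*+\delta$.
\end{lemma}
\begin{proof}
\emph{Choice of dimension.} The operator $c\mapsto\sum_kc_ke_k$ from $\ell^2$ to $L^2(U)$ is Hilbert--Schmidt and has infinite rank. Let $\tau_1\ge\tau_2\ge\dots>0$ be its singular values, with orthonormal singular vectors $w_i\in\ell^2$ and $\phi_i\in L^2(U)$. The function $X_j-\mu_j$ lies in the closed span $L$ of the $\phi_i$, and
\[
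\langle X_j-\mu_j,\phi_i\rangle=\tau_i\sum_kw_{ik}g_{kj}.
\]
Comparison with the rank $n$ operator that keeps only $e_1,\dots,e_n$ gives $\sum_{i>n}\tau_i^2\le Cn^{-2\kappa}$. Thus $\tau_{2n}^2\le Cn^{-1-2\kappa}$, and the positive sequence $i^{1+\kappa}\tau_i^2$ tends to zero. For infinitely many $d$, its $d$th term is at least as large as all later terms. We consider only such $d$. They satisfy
\[
\sum_{i>d}\tau_i^2\le\tau_d^2\,d^{1+\kappa}\int_d^\infty t^{-1-\kappa}\,dt=d\,\tau_d^2/\kappa .
\]

\emph{A typical set.} For $f\in L$ put $Q(f)=\sum_i\langle f,\phi_i\rangle^2/\max(\tau_i,\tau_d)^2$. Then $Q(X_l-\mu_l)$ is a quadratic form in the independent centered variables $(g_{kl})_k$. Its operator $\Pi$ satisfies $0\le\Pi\le I$ and $\operatorname{tr}\Pi\le(1+1/\kappa)d$. The form has mean at most $\sqrt C\operatorname{tr}\Pi$ and variance at most $2C\operatorname{tr}\Pi^2\le2C\operatorname{tr}\Pi$. Let
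\[
c_1^2=2\sqrt C\,(1+1/\kappa),\qquad \cK_d=\{f\in L:Q(f)\le c_1^2d\}.
\]
By Chebyshev's inequality, $\nu\{x:x_l-\mu_l\notin\cK_d\}\to0$ as $d\to\infty$. By the absolute continuity in (a),
\begin{equation}\label{eq:typ}
\nu\{x\in A:F(x)_l-\mu_l\in\cK_d\}\longrightarrow\nu(A)>0 .
\end{equation}

\emph{Covering.} Put $r=c_1\sqrt d\,\tau_d$. The first $d$ coordinates of a point of $\cK_d$ lie in an ellipsoid with semi-axes $r\tau_i/\tau_d\ge r$. The remaining coordinates have norm at most $r$. Take a maximal $r$-separated subset of the ellipsoid. The open balls of radius $r/2$ around its points are disjoint and lie in the ellipsoid dilated by $3/2$. Comparing volumes, we find that $\cK_d$ is covered by at most
\begin{equation}\label{eq:cover}
3^d\prod_{i\le d}(\tau_i/\tau_d)
\end{equation}
balls of radius $2r$.

\emph{Small balls.} Condition on all $g_{kj'}$ with $j'\ne j$. The $g_{kj}$ remain independent, with densities at most $C$. The matrix $W_n=(w_{ik})_{i\le d,\,k\le n}$ satisfies $W_nW_n^T\to I$, and $(W_nW_n^T)^{-1/2}W_n$ has orthonormal rows. So for large $n$ the Rudelson--Vershynin inequality bounds the density of $W_n(g_{kj})_{k\le n}$ by $(2C_0C)^d$. Adding the independent terms with $k>n$ preserves this bound. A ball of radius $R$ in $\R^d$ has volume at most $(5R/\sqrt d)^d$. The conditional probability that $X_j$ falls in a given set of $L^2(U)$-diameter $R$ is therefore at most
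\begin{equation}\label{eq:small}
\big(10\,C_0CR/\sqrt d\big)^d\prod_{i\le d}\tau_i^{-1}.
\end{equation}

\emph{Conclusion.} Suppose $\beta=|B_{lj}|-\delta>0$. If $x,x'\in A$ differ only in coordinate $j$, then (b) gives
\[
\|F(x)_l-F(x')_l\|_{L^2(U)}\ge\beta\,\|x_j-x'_j\|_{L^2(U)} .
\]
Given the other coordinates, the values of $x_j$ for which $x\in A$ and $F(x)_l-\mu_l$ lies in one ball of the cover thus form a set of diameter at most $4r/\beta$. Multiply \eqref{eq:cover} by \eqref{eq:small} with $R=4r/\beta$, and integrate over the conditioning variables. The left side of \eqref{eq:typ} is then at most $(120\,C_0Cc_1/\beta)^d$. Since it does not tend to zero, $\beta\le c_*:=120\,C_0Cc_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Assumption~\ref{as:taste} and the implicit function theorem, $T(z,p,\cdot)$ is an analytic diffeomorphism of $\R^J$. The map $T$, its inverse in $y$ and their Jacobians are jointly continuous. So $(T_px)(z)=T(z,p,x(z))$ defines a homeomorphism of $\cC$. For almost every $p$ we have $\nu_p\ll\nu$, $\tilde\nu_p\ll\tilde\nu$ and $(T_p)_\#\nu_p=\tilde\nu_p$. Call such $p$ regular. Regular prices are dense in $\cP$.

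\emph{Step 1: Jacobians are attainable.} Let $\mathcal D$ be the set of matrices $D_yT(z_0,p,x(z_0))$ with $p$ regular and $x$ in the support of $\nu_p$. Given such a matrix $D$, let $A$ be the intersection of $\{d\nu_p/d\nu>0\}$ with a small ball around $x$. Then $\nu(A)>0$ and $\nu|_A\ll\nu_p$, so (a) holds for $F=T_p$. If the ball and $U$ are small enough, the mean value inequality gives (b). Thus $D$ is attainable from $\nu$ to $\tilde\nu$. The same argument for $T_p^{-1}$ at the point $T_px$ shows that $D^{-1}$ is attainable from $\tilde\nu$ to $\nu$.

\emph{Step 2: $T$ is affine.} Fix $D_*\in\mathcal D$, and let $\mathcal G$ be the group generated by the matrices $D_*^{-1}D$ with $D\in\mathcal D$. By Lemma~\ref{lem:comp}, every element of $\mathcal G$ is attainable from $\nu$ to $\nu$. By Lemma~\ref{lem:bound}, $\mathcal G$ is bounded. Its closure is then a compact group, and averaging over it gives an inner product on $\R^J$ that $\mathcal G$ preserves.

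Fix a regular $p$. The matrix $D_*^{-1}D_yT(z_0,p,y)$ preserves this inner product at $y=x(z_0)$ for $\nu_p$-almost every $x$. The vector $x(z_0)$ has a Lebesgue density under $\nu$, because some $e_k(z_0)\ne0$, and hence also under $\nu_p$. So the property holds on a set of $y$ of positive measure. It is an analytic identity in $y$, and therefore holds everywhere. The diffeomorphism $D_*^{-1}T(z_0,p,\cdot)$ and its inverse are thus both $1$-Lipschitz in the invariant norm. This map is an isometry of a Euclidean space, so $T(z_0,p,y)=By+b$ with $B$ invertible.

\emph{Step 3: the linear part is scalar.} For $j=0,\dots,J$ let $V_j=\{y:y_j\ge y_k\text{ for }k=0,\dots,J\}$. If $y$ is interior to $V_j$, then $\sigma_j(z_0,p,ty)\to1$ as $t\to\infty$. If $By\notin V_j$, then $\tilde\sigma_j(z_0,p,tBy+b)\to0$. These two probabilities are equal, so $BV_j\subset V_j$ for every $j$. Hence $B$ preserves each set $\bigcap_{k\ne j}V_k$. For $j\ge1$ this set is the negative $j$th coordinate axis. For $j=0$ it is the ray through $(1,\dots,1)$. It follows that $B=a(z_0,p)I$ with $a(z_0,p)>0$.

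\emph{Step 4: the scale does not depend on price.} For regular $p$ and $p'$, the matrix $\big(a(z_0,p)/a(z_0,p')\big)I$ belongs to the bounded group $\mathcal G$. The ratio must be one. This proves \eqref{eq:main} on a dense set of $(z,p)$, and continuity and invertibility of $D_yT$ extend it to $\cZ\times\cP$.

Finally, $\sigma_0(z,p,y)$ is the distribution function of $\varepsilon$ at $-y$. The identity $\tilde\sigma_0(z,p,ay+b)=\sigma_0(z,p,y)$ therefore says that $(\tilde\varepsilon+b)/a$ has the law of $\varepsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:rel}}\label{app:rel}
\begin{proof}
Fix $U$ and $\cN$. Let $\mathcal L$ be the linear span of the centered coordinates of all contrasts. Contrasts of $\xi$ are contrasts of $\zeta$, so the members of $\mathcal L$ are jointly Gaussian with $\zeta$.

\emph{A contrast that favors one product.} For $0\le j<k\le J$, let $O_{jk}$ be the set of $z\in U$ at which $\zeta_j(z)-\zeta_k(z)$ is correlated with some member of $\mathcal L$. This set is open. To see that it is dense in $U$, take a nonempty open $O\subset U$. By Assumption~\ref{as:quality}(iii), some $e_l$ does not agree on $O$ with any member of $\cN$. Hence some finite combination of evaluations in $O$ annihilates $\cN$ but not $e_l$. The resulting contrast has a density on $\R^J$. The difference of its $j$th and $k$th coordinates has positive variance, so it is correlated with $\zeta_j-\zeta_k$ at one of the evaluation points.

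Choose $z^*$ in all the sets $O_{jk}$. A real vector space is not a finite union of proper subspaces. So there is $Y\in\mathcal L$ with unit variance for which the functions $h_j(z)=\operatorname{cov}(Y,\zeta_j(z))$, $j=0,\dots,J$, take distinct values at $z^*$. After changing the sign of $Y$ if necessary, the largest value belongs to some $j\ge1$. On a neighborhood $O$ of $z^*$, each $h_j-h_k$ with $k\ne j$ is bounded below by a positive constant. The process $\xi-Yh$ is independent of $Y$. Therefore, conditionally on $Y>t$, the lead
\[
\Delta=\inf_{z\in O}\,\min_{k\ne j}\big(\xi_j(z)-\xi_k(z)\big)
\]
tends to infinity in probability as $t\to\infty$.

\emph{A large lead forces a high price.} Normalize market size to one, and let $m_0$ be $c_0$ times the volume of $O$. Fix $R>0$ and put $R'=R+3R/m_0$. Let $p'$ have $j$th coordinate $R'$ and zeros elsewhere, and let $\iota_j$ be the $j$th unit vector. By Dini's theorem there is $\Delta_R$ with $\sigma_j(z,p',\Delta_R\iota_j)\ge1/2$ for all $z$. If $\Delta\ge\Delta_R$, then by (ii) product $j$ sells at least $m_0/2$ at price $R'$, whatever the other prices are.

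Suppose that $\Delta\ge\Delta_R$ and that all prices of the owner of $j$ are at most $R$. Its profit is then at most $R$, and so is its marginal cost of $j$. Charging $R'$ for $j$ and marginal cost for its other products earns at least $(R'-R)m_0/2>R$ against any rival prices. This contradicts (iii). Hence $\Delta\ge\Delta_R$ implies $\max_kP_k>R$.

\emph{Conclusion.} Take $\varphi\in\Phi_0$ with $f\ne0$ and $\varphi(P)$ integrable. After a change of sign, $f$ is bounded below and tends to $+\infty$. The previous steps give $E[\sum_kf(P_k)\mid Y>t]\to\infty$. Since $\{Y>t\}\in\cF(U,\cN)$, the conditional mean of $\varphi(P)$ is not constant. Contrasts are therefore relevant, and Theorem~\ref{thm:price} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:vol}}\label{app:vol}
\begin{proof}
Absorb $\mu$ and $\tilde\mu$ into the tastes, so that both are zero. We adapt the three lemmas of Appendix~\ref{app:main}.

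Lemma~\ref{lem:overlap} holds with the maps $x\mapsto\lambda x+h$, for rational $\lambda>0$ and $h\in H$, in place of translations. These maps preserve null sets. If a set is invariant under them, the proof of Lemma~\ref{lem:overlap} shows that its probability given $\omega$ is zero or one. The values of $\omega$ at which it is one are invariant under multiplication by positive rationals, so they form a null or conull set.

Fix a regular $p$ and a point $z_0$ as before. By Assumption~\ref{as:quality}(iii) there is $z_1$ such that the sequences $(e_k(z_0))_k$ and $(e_k(z_1))_k$ are linearly independent. Call a pair $(B_0,B_1)$ of invertible matrices attainable if for every $\delta$ there are $A$, $F$ and $\lambda>0$ such that $F$ satisfies (a) and $F/\lambda$ satisfies (b) with $B_i$ near $z_i$, for $i=0,1$. The proof of Lemma~\ref{lem:comp} applies to pairs, because the extra dilation is absorbed in $\lambda$.

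Let $(B_0,B_1)$ be attainable from $\nu$ to $\nu$. Let $\nu^t$ be the reference law given $\omega\in[t,2t]$. Countably many of the sets $\{d\nu^t/d\nu>0\}$ cover $\cC$ up to a null set. We may therefore shrink $A$, keeping positive measure, so that $F_\#(\nu|_A)$ and $\nu|_{F(A)}$ have the same null sets, $\nu|_A\ll\nu^t$ and $\nu|_{F(A)}\ll\nu^{t'}$ for some $t,t'$. Repeat the proof of Lemma~\ref{lem:bound} with $2t'\cK_d$ in place of $\cK_d$ and with $\omega$ among the conditioning variables. Then do the same for $F^{-1}$, exchanging $t$ and $t'$. Writing $|\cdot|_\infty$ for the largest absolute entry, we obtain
\[
\lambda\big(|B_i|_\infty-\delta\big)\le2c_*t'/t,\qquad
\lambda^{-1}\big(|B_{i'}^{-1}|_\infty-O(\delta)\big)\le2c_*t/t' ,
\]
where the $O(\delta)$ term depends only on $B_{i'}$ and $\delta$. Multiplying and letting $\delta\to0$ gives
\begin{equation}\label{eq:pair}
|B_i|_\infty\,|B_{i'}^{-1}|_\infty\le4c_*^2\qquad\text{for all }i,i'\in\{0,1\}.
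\end{equation}

As in Steps 1 and 2, form the group generated by the ratios of the pairs $\big(D_yT(z_i,p,x(z_i))\big)_{i=0,1}$, with $x$ in the support of $\nu_p$. All its elements satisfy \eqref{eq:pair}. The homomorphism $|\det B_0/\det B_1|$ is bounded on this group and so equals one. Thus $\det D_yT(z_0,p,y_0)/\det D_yT(z_1,p,y_1)$ is constant on the support of $(x(z_0),x(z_1))$. That pair has a density, so by analyticity the ratio is constant on $\R^{2J}$. Hence $\det D_yT(z_0,p,\cdot)$ is constant.

Every $B_0$ in the group now has determinant one and, by \eqref{eq:pair}, a bounded condition number. These matrices form a bounded group. The rest of Step 2, Step 3 and continuity give the result.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\begin{proof}
Boundedness in probability is preserved by an absolutely continuous change of measure and by integration over $P$. We may therefore fix $p$ and take $\xi=X$. The path stays in a large ball with probability close to one. Multiplying $\sigma$ by a smooth cutoff in $y$, we may assume that its first two derivatives are bounded. Then $ds=m\,dz+D\Omega^{1/2}dB$, where $m$ and $D$ are bounded and $E\|D(z)-D(z')\|^4=O(|z-z'|^2)$.

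Let $\bar s_i$ be the average of $s$ over cell $i$. Then $\bar s_i-\bar s_{i-1}=\int w_i\,ds$, where $w_i$ is the tent function of height one on cells $i-1$ and $i$. Put $D_i=D((i-2)/n)$ and $Y_i=\int w_i\,dB$. The vector $Y_i$ is $N(0,\frac{2}{3n}I)$ and is independent of the path up to $(i-2)/n$. By the Burkholder--Davis--Gundy inequality,
\[
\bar s_i-\bar s_{i-1}=D_i\Omega^{1/2}Y_i+R_i,\qquad \|R_i\|_{L^4}=O(1/n).
\]
The outer product of this difference with itself is thus
\[
\frac{2}{3n}D_i\Omega D_i^T+D_i\Omega^{1/2}\Big(Y_iY_i^T-\frac{2}{3n}I\Big)\Omega^{1/2}D_i^T+O_{L^2}(n^{-3/2}).
\]
The first terms sum to $\frac23\Gamma(z)+O_{L^2}(n^{-1/2})$. The second terms are centered, have second moments $O(n^{-2})$, and are uncorrelated at lags of two or more. Their sum is $O_{L^2}(n^{-1/2})$, as is the sum of the remainders.

Given $s$, the errors $\hat s_i-\bar s_i$ and $\hat s_i'-\bar s_i$ are independent and centered, with variance $O(1/n)$. Replacing cell averages by frequencies adds to each summand a centered term with second moment $O(n^{-2})$. These terms are again uncorrelated at lags of two or more. The total error is $O_p(n^{-1/2})=O_p(N^{-1/4})$.
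\end{proof}

\end{document}
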